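# The complexity of Meyer's cartoons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cartoon parts which Yves Meyer's decomposition produces from arbitrary images $f\in L^2(\mathbb R^2)$. Starting from the saddle point formulation of Kindermann and Osher, we show that the regularization parameter $\lambda$ limits their complexity. If the texture part does not vanish, then at every nonzero level the cartoon has at most $\lambda/4\pi$ level lines. These are of class $C^{1,1}$, and their total absolute curvature is at most $\lambda$. Our main result determines the number of bits needed to store a cartoon. For $\lambda\ge5\pi$, $1\le q<2$ and $\varepsilon\le c\lambda^{-1/2}$, the cartoons of total variation at most one have $\varepsilon$-entropy of exact order $\sqrt\lambda/\varepsilon$ in $L^q$ of the unit square. For cartoons bounded by one the same holds in $L^2$, up to a logarithmic factor. For the Rudin-Osher-Fatemi model, with bounded images and a fixed small parameter, the order in $L^1$ is $\varepsilon^{-3/2}$.

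## 1 Introduction

A cartoon-texture decomposition writes an image as $f=u+v$, where $u$ should be geometrically simple and $v$ collects the oscillations. In the model of Rudin, Osher and Fatemi (ROF) [18] the cartoon $u$ minimizes

$$|u|_{BV}+\frac1{2\mu}\|f-u\|_{L^2}^2 .\tag{1}$$

Y. Meyer [16] replaced the quadratic term by the G-norm, which is small on oscillating functions. His cartoon minimizes

$$|u|_{BV}+\lambda\|f-u\|_* .\tag{2}$$

The change was meant to produce better cartoons. It is not obvious in which sense it does. Both functionals measure $u$ by the same seminorm, and the results of the two models look much alike in the experiments of Kindermann and Osher [14].

In approximation theory the word cartoon has a quantitative meaning. Images which are smooth apart from $C^2$ edges can be stored to accuracy $\varepsilon$ in $L^2$ with about $\varepsilon^{-1}$ bits [5, 10]. A general function of bounded variation needs $\varepsilon^{-2}$ bits, even in $L^1$ [2, 11]. Thus a bound on $|u|_{BV}$ is far from making $u$ a cartoon in this sense.

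We prove that the minimizers of (2) nevertheless reach the exponent of the first class, for every image $f\in L^2(\mathbb R^2)$. The minimizers of (1) do not. The table gives the orders of the $\varepsilon$-entropy in $L^1$ of the unit square, under the normalization $|u|_{BV}\le1$ and for small $\varepsilon$. All of them are two-sided.

| Class | Entropy | Reference |
|---|---|---|
| all functions of bounded variation | $\varepsilon^{-2}$ | [2, 11] |
| ROF cartoons of images bounded by one, $\mu$ small and fixed | $\varepsilon^{-3/2}$ | Theorem 5.1 |
| Meyer cartoons, $\lambda\ge5\pi$, $\varepsilon\le c\lambda^{-1/2}$ | $\sqrt\lambda\,\varepsilon^{-1}$ | Theorem 4.3 |

The last line is sharp in both $\lambda$ and $\varepsilon$, and it holds in every $L^q$ with $q<2$. For cartoons bounded by one it holds in $L^2$ up to a logarithmic factor. At $\varepsilon\approx\lambda^{-1/2}$ it agrees with the first line, so this is the accuracy below which the additional structure appears.

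The reason lies in the optimality conditions of [14]. They read formally

$$-\nabla\cdot\frac{\nabla u}{|\nabla u|}=p,\qquad |p|_{BV}\le\lambda .$$

Hence the curvature of the level lines of $u$ is itself of bounded variation. We derive two consequences. First, when $v\ne0$, the parameter $\lambda$ bounds the number of level lines at each nonzero level and their total curvature (Theorem 3.3). Second, neighbouring level lines must bend in almost the same way. It is therefore much cheaper to store their differences than to store each of them.

Section 2 recalls the G-norm and the dual variable. Section 3 describes the level lines of a cartoon. The entropy is computed in Section 4 for Meyer's model and in Section 5 for the ROF-model.

## 2 G-norm and certificates

We work in the plane and set $BV=\{u\in L^2(\mathbb R^2): |u|_{BV}<\infty\}$, where $|u|_{BV}=|Du|(\mathbb R^2)$. Open discs are denoted by $B(x,r)$ and $B_r=B(0,r)$, and $P(E)$ is the perimeter of $E$. The letters $c,C$ stand for positive absolute constants which may change from line to line. We use the coarea formula, traces and slicing as in [1], and the isoperimetric inequalities

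$$4\pi|E|\le P(E)^2\quad(|E|<\infty),\qquad 4\pi\|u\|_{L^2}^2\le|u|_{BV}^2 .$$

The G-norm of $v\in L^2$ is

$$\|v\|_*=\sup\Big\{\int vw\,dx: w\in BV,\ |w|_{BV}\le1\Big\}.$$

It is a continuous norm on $L^2$, and

$$\int vw\,dx\le\|v\|_*|w|_{BV}.\tag{3}$$

Moreover, $\|v\|_*\le1$ holds exactly when $v=\nabla\cdot z$ for a vector field with $|z|\le1$; see [16] and [7, Section 2.3].

**Definition 2.1.** *A function $p\in L^2$ is a certificate for $u\in BV$ if $\|p\|_*\le1$ and $\int pu\,dx=|u|_{BV}$. By $\mathcal C_\lambda$ we denote the set of all functions which minimize (2) for some $f\in L^2$.*

The certificates for $u$ are the subgradients of $|\cdot|_{BV}$ at $u$. Note that $\mathcal C_\lambda$ contains all minimizers, so uniqueness plays no role. The next lemma is Theorem 3.4 of [14], with the dual variable multiplied by $\lambda$.

**Lemma 2.2.** *A function $u\in BV$ minimizes (2) if and only if it has a certificate $p$ with*

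$$|p|_{BV}\le\lambda,\qquad\int p(f-u)\,dx=\lambda\|f-u\|_* .$$

*In particular, $u\in\mathcal C_\lambda$ if and only if $u$ has a certificate with $|p|_{BV}\le\lambda$. Such a certificate satisfies $\|p\|_{L^2}^2\le\lambda$.*

*Proof.* The G-norm is the support function of the closed convex set $\{|w|_{BV}\le1\}\subset L^2$. Its subgradients at $v$ are therefore the elements $w$ of this set with $\int vw=\|v\|_*$. Since it is continuous, the sum rule for subdifferentials gives the first assertion. For the "if" part of the second take $f=u$. The last assertion is (3) with $v=w=p$. □

It will be convenient to work with bounded certificates. The argument for part (a) of the next lemma is familiar from total variation regularization [3, 7].

**Lemma 2.3.** *(a) If $p\in BV$, $0\ne v\in L^2$ and $\int pv\,dx=|p|_{BV}\|v\|_*$, then $p\in L^\infty$. In particular, the certificate in Lemma 2.2 is bounded if $u\neq f$.*

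*(b) Every $u\in\mathcal C_\lambda$ is the $L^2$-limit of functions $u_n$ with $|u_n|_{BV}\le|u|_{BV}$ which have bounded certificates $p_n$ with $|p_n|_{BV}\le\lambda$.*

*Proof.* (a) By (3) and the coarea formula, $F=\{p>t\}$ satisfies $\int_Fv=\|v\|_*P(F)$ for almost every $t>0$. Hence

$$2\sqrt\pi\,|F|^{1/2}\|v\|_*\le|F|^{1/2}\|v\|_{L^2(F)} .$$

As $t\to\infty$ we have $\|v\|_{L^2(F)}\to0$, so $|F|=0$ for large $t$. The same argument applies to $-p$.

(b) We may assume $u\ne0$. Let $p$ be a certificate for $u$ with $|p|_{BV}\le\lambda$. By weak compactness in $L^2$, the functional $|w|_{BV}+\frac n2\|u-w\|_*^2$ has a minimizer $u_n$, and $|u_n|_{BV}\le|u|_{BV}$. Put $\mu_n=\|u-u_n\|_*$. The sum rule gives a certificate $p_n$ for $u_n$ with

$$|p_n|_{BV}\le n\mu_n,\qquad\int p_n(u-u_n)\,dx=n\mu_n^2 .$$

If $\mu_n=0$, then $p_n=0$ is a certificate for $u$, which contradicts $u\ne0$. So $\mu_n>0$, and $p_n$ is bounded by (a). Monotonicity of the subdifferential yields

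$$n\mu_n^2\le\int p(u-u_n)\,dx\le\lambda\mu_n .$$

Thus $|p_n|_{BV}\le\lambda$, and by (3), $\|u-u_n\|_{L^2}^2\le2\lambda|u|_{BV}/n$. □

## 3 Level lines

We first indicate what is known. Haddad and Meyer [13] showed that the cartoon vanishes for $\lambda<4\pi$, and that certain images are reproduced exactly for large $\lambda$. Kindermann and Osher [14] derived both facts from the dual problem. Results of a similar kind for a three-part model are given in [12].

For the ROF-model, level sets have been studied as solutions of a prescribed curvature problem [6, 7], and we follow this approach. In particular, the comparison of curvature with one-sided traces in Lemma 3.1 goes back to [6]. The new ingredient is the bound on $|p|_{BV}$.

Throughout this section $u\in BV$ has a bounded certificate $p=\nabla\cdot z$, with $|z|\le1$. We set

$$E_t=\{u\ge t\}\quad(t>0),\qquad E_t=\{u>t\}\quad(t<0).$$

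By [7, Proposition 3],

$$P(E_t)=\int_{E_t}p\,dx\quad(t>0),\qquad P(E_t)=-\int_{\mathbb R^2\setminus E_t}p\,dx\quad(t<0).\tag{4}$$

Since $\|p\|_*\le1$, the set $E_t$ minimizes $P(E)-\int_Ep$ with respect to compactly supported perturbations.

We use the following regularity theorem [15, Part III]. If $p$ is bounded, such a planar minimizer is equivalent to an open set with $C^1$ boundary, and the boundary has length at least $cr$ in every disc of sufficiently small radius $r$ centred on it, uniformly in the centre. As $P(E_t)<\infty$, the boundary $\Gamma_t=\partial E_t$ is compact. It is therefore a finite, possibly empty, union of disjoint Jordan curves, which we call the level lines at level $t$.

Let $\nu$ be the outer normal of $E_t$ and $ds$ the length element. We write $z_\eta$ and $p_\eta=\nabla\cdot z_\eta$ for standard mollifications of $z$ and $p$.

**Lemma 3.1.** *Let $t\ne0$. Then $z_\eta\cdot\nu\to1$ in $L^1(\Gamma_t)$ as $\eta\to0$. The curves $\Gamma_t$ are of class $C^{1,1}$, and their curvature satisfies $|\kappa|\le\|p\|_{L^\infty}$. If $p\in BV$, its traces from outside and inside $E_t$ satisfy*

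$$p^{\rm out}\le\kappa\le p^{\rm in}\quad\text{a.e. on }\Gamma_t.\tag{5}$$

*Proof.* By the divergence theorem and (4), $\int_{\Gamma_t}(1-z_\eta\cdot\nu)\,ds\to0$. The integrand is nonnegative, which proves the first claim.

Near a point of $\Gamma_t$ choose coordinates $(x,y)$ in which $E_t=\{y<h(x)\}$ with $h\in C^1$. Put $\sigma=h'/\sqrt{1+h'^2}$. Replace $h$ by $h+\tau\phi$, with $\phi\in C_0^\infty$, and let $\tau\to0\pm$. Minimality gives

$$\Big|\int\sigma\phi'\,dx\Big|\le\|p\|_{L^\infty}\|\phi\|_{L^1}.$$

So $h\in W^{2,\infty}$, and $\kappa=-\sigma'$ obeys the stated bound.

If $p\in BV$, then for almost every $x$ the function $p(x,\cdot)$ has one-sided limits, and at $y=h(x)$ these are the traces. For $\phi\ge0$ the same variations and dominated convergence give

$$\int p(x,h(x)+)\phi\,dx\le\int\kappa\phi\,dx\le\int p(x,h(x)-)\phi\,dx .$$

This is (5). □

The usual trace inequalities would now bound $\int|\kappa|$ with a constant depending on the curve. The field $z$ removes this dependence.

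**Lemma 3.2.** *If $p\in BV$, then for every $t\ne0$ and every Lipschitz function $\zeta\ge0$ with compact support,*

$$\int_{\Gamma_t}\zeta|\kappa|\,ds\le\int\zeta\,d|Dp|+\int|\nabla\zeta||p|\,dx.\tag{6}$$

*Proof.* Let $p_\pm\ge0$ be the positive and negative parts of $p$. Apply the Gauss-Green formula on $O=\mathbb R^2\setminus\overline{E_t}$ to the bounded function $\phi=\zeta p_+\in BV$ and the field $z_\eta$. This gives

$$\int_{\Gamma_t}\phi^{\rm out}z_\eta\cdot\nu\,ds\le|D\phi|(O)-\int_O\phi\,p_\eta\,dx .$$

Let $\eta\to0$ and use $\phi p\ge0$. We obtain

$$\int_{\Gamma_t}\zeta p_+^{\rm out}\,ds\le\int_O\zeta\,d|Dp_+|+\int|\nabla\zeta|p_+\,dx .$$

By (5), $\kappa_+\le p_+^{\rm out}+|p_+^{\rm in}-p_+^{\rm out}|$. The last term is the density of $|Dp_+|$ on $\Gamma_t$. Hence

$$\int_{\Gamma_t}\zeta\kappa_+\,ds\le\int\zeta\,d|Dp_+|+\int|\nabla\zeta|p_+\,dx .$$

For $\kappa_-$ we argue in the same way on $E_t$ with $\phi=\zeta p_-$. Now

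$$\int_{\Gamma_t}\phi^{\rm in}\,ds\le|D\phi|(E_t)+\int_{E_t}\phi p\,dx,$$

where $\phi p\le0$, and (5) gives $\kappa_-\le p_-^{\rm out}$. Adding the two estimates and using $|Dp_+|+|Dp_-|=|Dp|$ proves (6). □

By a *shape* of $u$ we mean a bounded connected component of $\mathbb R^2\setminus\Gamma_t$ for some $t\ne0$.

**Theorem 3.3.** *Let $f\in L^2(\mathbb R^2)$, and let $u\ne f$ minimize (2). For every $t\ne0$ the set $\Gamma_t$ consists of at most $\lambda/4\pi$ disjoint Jordan curves of class $C^{1,1}$, and*

$$\int_{\Gamma_t}|\kappa|\,ds\le\lambda .$$

*Moreover, every family of pairwise disjoint shapes of $u$, taken from arbitrary levels, has at most $\lambda/4\pi$ members.*

*Proof.* By Lemmas 2.2 and 2.3 there is a bounded certificate with $|p|_{BV}\le\lambda$ and $\|p\|_{L^2}^2\le\lambda$. In (6) take $\zeta=1$ on $B_R$ and $\zeta=0$ outside $B_{2R}$, with $|\nabla\zeta|\le1/R$. The last term is at most $C\|p\|_{L^2(|x|>R)}$, which tends to zero. This gives the curvature bound.

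Let $A$ be a shape at level $t$. It lies either in $E_t$ or in its exterior, so its outer normal is $\nu$ everywhere or $-\nu$ everywhere. Lemma 3.1 gives $|\int_Ap|=P(A)$. Therefore

$$4\pi|A|\le P(A)^2\le|A|\int_Ap^2\,dx .$$

Each shape thus carries at least $4\pi$ of the integral $\int p^2\le\lambda$. This proves the last assertion. The bound on the number of curves follows, because the complement of $N$ disjoint Jordan curves has $N$ bounded components. □

The threshold of Haddad and Meyer is thus the first step of a counting rule: $N$ disjoint shapes require $\lambda\ge4\pi N$.

The following radial field shows that $4\pi$ is optimal, and it will also provide our lower bounds. For $1\le A<R$ let $z_0(x)=\psi(|x|)x/|x|$, where

$$\psi(r)=r\ \text{ on }[0,1],\qquad\psi(r)=1\ \text{ on }[1,A],\qquad\psi(r)=\frac{A(R^2-r^2)}{(R^2-A^2)r}\ \text{ on }[A,R],$$

and $\psi=0$ for $r\ge R$. Then $|z_0|\le1$. On the three regions $p_0=\nabla\cdot z_0$ equals $2$, $1/r$ and $-2A/(R^2-A^2)$, respectively. Hence

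$$|p_0|_{BV}=4\pi+2\pi\log A+\frac{4\pi A}{R-A}.\tag{7}$$

The function $p_0$ is a certificate for every positive combination of the functions $\chi_{B_r}$ with $1\le r\le A$. The dilation $p_0\mapsto\rho^{-1}p_0(\cdot/\rho)$ preserves (7), and copies of $z_0$ with disjoint supports can be added.

Given $\lambda>4\pi N$, take $A=1$ and choose $R$ so that (7) equals $\lambda/N$. Let $u$ and $p$ be sums of $N$ distant translates of $\chi_{B_1}$ and $p_0$. Around each centre take a compactly supported radial Lipschitz field of length at most one, with radial component $1$ at $r=1$ and $-1$ at $r=R$. Let $v$ be the divergence of their sum. Then $\|v\|_*\le1$ and $\int pv=\lambda$, so $u$ is a cartoon of $f=u+v$ by Lemma 2.2. It has $N$ level lines at level $\frac12$, with total curvature $2\pi N$. So the curvature bound is also optimal up to a factor two.

We turn to the relation between different levels.

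**Definition 3.4.** *A disc $B$ is $\delta$-flat if $\|p\|_{L^2(B)}\le\delta$ and $\int_\gamma|\kappa|\,ds\le\delta$ for every connected component $\gamma$ of every $\Gamma_t\cap B$, $t\ne0$.*

This notion is invariant under the rescaling $(u,z,p)\mapsto(u(r\,\cdot),z(r\,\cdot),r\,p(r\,\cdot))$. The next lemma is a uniform statement in the spirit of the fine properties of $z$ proved in [8].

**Lemma 3.5.** *There is an absolute constant $\delta\in(0,\frac12)$ with the following property. If $B(x_0,r)$ is $\delta$-flat, then the normals at any two points of $\bigcup_{t\ne0}\Gamma_t\cap B(x_0,\delta r)$ differ by at most $1/20$.*

*Proof.* Rescale to $B_1$. Let $\nu_1,\nu_2$ be the two normals, and let $\gamma_1,\gamma_2$ be the components of level lines in $B_1$ through the two points. Put $T_i=\nu_i^\perp$ and $\Pi_i=\{x\cdot\nu_i<0\}$.

A closed curve has total curvature at least $2\pi$. So $\gamma_i$ is an arc with both ends on $\partial B_1$, along which the normal stays within $\delta$ of $\nu_i$. For small $\delta$ it contains the graph over $T_i\cap B_{3/4}$ of a function whose values and slope are $O(\delta)$.

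Let $\phi$ have Lipschitz constant at most one and vanish outside $B_{1/2}$. Apply the divergence theorem to $\phi z_\eta$ on the region below this graph, and let $\eta\to0$. By Lemma 3.1 and $\|p\|_{L^2(B_1)}\le\delta$,

$$\int_{T_i}\phi\,ds=\int_{\Pi_i}z\cdot\nabla\phi\,dx+O(\delta),\qquad i=1,2 .$$

Also $\int z\cdot\nabla\phi=-\int p\phi=O(\delta)$. Add the first two identities and subtract the third. This yields

$$\int_{T_1}\phi\,ds+\int_{T_2}\phi\,ds\le\int_W|\nabla\phi|\,dx+C\delta,\tag{8}$$

where $W$ is the set on which $x\cdot\nu_1$ and $x\cdot\nu_2$ have the same sign.

Choose coordinates $(x,y)$ with $\nu_{1,2}=(\pm\sin\theta,\cos\theta)$ and $0\le\theta\le\pi/2$. With $\rho=\sqrt{x^2+y^2}$ we have $W=\{|y|>\rho\sin\theta\}$. Take

$$\phi=\Big(\tfrac12\sin\theta-\max\{|y|,\rho\sin\theta\}\Big)_+ .$$

The left side of (8) equals $\frac12\sin\theta$. The integral over $W$ is the area of two triangles and equals $\frac12\sin\theta\cos\theta$. Hence $\sin\theta\,(1-\cos\theta)\le C\delta$. So $|\nu_1-\nu_2|=2\sin\theta\le1/20$ if $\delta$ is small enough. □

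From now on $\delta$ is fixed and $L=4/\delta$. We also fix a finite set $\mathcal E$ of unit vectors which is $1/20$-dense in the unit circle. For a square $Q$ with centre $x_Q$ and side $\ell$ we put

$$m_Q=|Du|(B(x_Q,4\ell)).$$

Let $S=(-1,1)^2$ and $S^+=(-1,1)\times(-2,2)$.

**Lemma 3.6.** *Suppose that $B(x_Q,L\ell)$ is $\delta$-flat. Then there are Cartesian coordinates with origin $x_Q$, unit of length $\ell$ and vertical direction in $\mathcal E$, in which*

$$u(x,y)=a+\int_a^b\chi_{\{y<h_t(x)\}}\,dt\quad\text{a.e. in }S\supset Q,\qquad0\le b-a\le\frac{m_Q}{2\ell}.\tag{9}$$

*The functions $h_t\in W^{2,\infty}(-1,1)$ are defined for $t\in(a,b)\setminus\{0\}$ and are nonincreasing in $t$. The graph of $h_t$ is $\Gamma_t\cap S^+$, and*

$$|h_t|\le\tfrac32,\qquad|h_t'|\le\tfrac14,\qquad\int_{-1}^1|\kappa|\,dx\le\tfrac12,\qquad\|h_t''\|_{L^1}\le1.\tag{10}$$

*Proof.* By Lemma 3.5 there is $e\in\mathcal E$ with $|\nu-e|\le1/10$ on all level lines in $B(x_Q,4\ell)$. Take $e$ as the vertical direction. Let $a$ and $b$ be the essential infimum and supremum of $u$ on $S$.

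For $t\in(a,b)\setminus\{0\}$ the set $\Gamma_t$ meets $S$. Inside $B_4$ it is locally a graph with slope at most $1/4$. Following it from a point of $S$ in both directions, we obtain a graph $h_t$ over $[-1,1]$ with $|h_t|\le3/2$.

A vertical segment in $S^+$, traversed upwards, leaves $E_t$ at every point where it meets $\Gamma_t$. So it meets $\Gamma_t$ only once, and $E_t\cap S^+$ is the subgraph of $h_t$. This gives the representation of $u$ and the monotonicity in $t$.

Each graph has length at least $2\ell$ in the original units, so the coarea formula bounds $b-a$. The last two estimates in (10) follow from flatness and $h_t''=-\kappa(1+h_t'^2)^{3/2}$. □

Now assume $p\in BV$ and introduce the measure $\omega=|Dp|+p^2\,dx$. We call $Q$ *good* if

$$\omega(B(x_Q,2L\ell))\le\delta^2/25,$$

and *bad* otherwise. Let $Q$ be good. Apply (6) with $\zeta=1$ on $B(x_Q,L\ell)$, $\zeta=0$ outside $B(x_Q,2L\ell)$ and $|\nabla\zeta|\le1/(L\ell)$. The right side is at most $\delta^2/25+2\sqrt\pi\,\delta/5\le\delta$. So $B(x_Q,L\ell)$ is $\delta$-flat, and Lemma 3.6 applies.

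The next proposition contains the property which separates Meyer's model from the ROF-model: the curve $t\mapsto h_t$ has bounded length in $W^{2,1}$.

**Proposition 3.7.** *There is an absolute constant $C_0$ such that on every good square, for all $t_0<\dots<t_n$ in $(a,b)\setminus\{0\}$,*

$$\|h_{t_0}\|_{W^{2,1}}+\sum_{k=1}^n\|h_{t_k}-h_{t_{k-1}}\|_{W^{2,1}}\le C_0.\tag{11}$$

*Proof.* We use the coordinates of Lemma 3.6. The rescaling preserves $\omega$, so $|Dp|(S^+)\le1$. Let $\kappa_k(x)$ be the curvature of the graph of $h_{t_k}$.

For almost every $x$ the following three facts hold.

- The function $p(x,\cdot)$ has finite essential variation $V(x)$ on $(-2,2)$.
- By (5), $\kappa_k(x)$ lies between the one-sided limits of $p(x,\cdot)$ at $h_{t_k}(x)$.
- If $h_{t_k}(x)=h_{t_{k-1}}(x)$, then $\kappa_k(x)=\kappa_{k-1}(x)$. Indeed, two $W^{2,\infty}$ functions have the same first and second derivatives almost everywhere on the set where they coincide.

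Since the heights $h_{t_k}(x)$ are ordered, it follows that $\sum_k|\kappa_k(x)-\kappa_{k-1}(x)|\le V(x)$. Integration gives

$$\sum_k\|\kappa_k-\kappa_{k-1}\|_{L^1}\le|Dp|(S^+)\le1.\tag{12}$$

Put $d_k=h_{t_{k-1}}-h_{t_k}\ge0$. These functions telescope, so $\sum_k\|d_k\|_{L^1}\le6$. On $[-\frac14,\frac14]$ the function $(1+s^2)^{3/2}$ is bounded by $2$ and has Lipschitz constant at most $1$. Hence (10) gives

$$\|d_k''\|_{L^1}\le2\|\kappa_k-\kappa_{k-1}\|_{L^1}+\tfrac12\|d_k'\|_{L^\infty}.$$

Each of the intervals $(-1,-\frac12)$ and $(\frac12,1)$ contains a point where $d_k\le2\|d_k\|_{L^1}$. By the mean value theorem,

$$\|d_k'\|_{L^\infty}\le4\|d_k\|_{L^1}+\|d_k''\|_{L^1}.$$

Therefore $\|d_k''\|_{L^1}\le4\|\kappa_k-\kappa_{k-1}\|_{L^1}+4\|d_k\|_{L^1}$. Summing over $k$ and using (12) and (10) proves (11). □

## 4 Entropy

For a set of functions $\mathcal K$, let $H(\varepsilon,\mathcal K,L^q)$ be the binary logarithm of the smallest number of closed $L^q$-balls of radius $\varepsilon$ which cover it. A set of centres of such a covering is called an $\varepsilon$-net. We say that a choice costs $n$ bits if it is made among at most $2^n$ possibilities.

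Throughout, $1\le q<2$ and

$$\alpha=\frac2q-1\in(0,1].$$

We use the following theorem of Birman and Solomjak [2]. It also follows from [4] by writing a function as a difference of two convex functions.

> For every integer $n\ge1$ and every $\eta>0$, the ball of radius $n^2\eta$ in $W^{2,1}(-1,1)$ has an $\eta$-net in the supremum norm with at most $2^{Cn}$ elements.

We begin with the local problem.

**Definition 4.1.** *The class $\mathcal L$ consists of the functions $U(x,y)=\int_0^1\chi_{\{y<h_t(x)\}}\,dt$ on $S$, where $h_t$ is defined for all but at most one $t\in(0,1)$, is nonincreasing in $t$, and satisfies (11).*

Estimate (11) expresses a mixed smoothness of $h$ in $(t,x)$, and we distribute the bits over the scales as in hyperbolic cross approximation [19]. However, $U$ depends nonlinearly on $h$, and many graphs may collapse onto one edge. To keep their errors from accumulating, we approximate the gaps between the graphs from below.

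**Lemma 4.2.** *For $0<\varepsilon\le1$ we have $H(\varepsilon,\mathcal L,L^q(S))\le C\alpha^{-2}\varepsilon^{-1}$.*

*Proof.* Let $N=2^J$ with $J\ge1$. Choose one admissible $t$ in each interval $(k/N,(k+1)/N)$, and label the corresponding graphs in increasing order, $g_0\le\dots\le g_{N-1}$. By monotonicity in $t$,

$$\Big|U-\frac1N\sum_k\chi_{\{y<g_k\}}\Big|\le\frac1N.\tag{13}$$

For $0\le j<J$ split $\{0,\dots,N-1\}$ into $2^j$ consecutive blocks of equal size, the blocks of generation $j$. For a block $I$ let $I^+$ be its upper half, and put $d_I=g_{\min I^+}-g_{\min I}\ge0$. Then

$$g_k=g_0+\sum_{I:\ k\in I^+}d_I,\qquad\sum_{I\text{ of generation }j}\|d_I\|_{W^{2,1}}\le C_0.\tag{14}$$

*The code.* Set

$$K_j=N2^{-\alpha(J-j)/4}\ge2^j,\qquad\eta_j=2^j/K_j^2 .$$

For $I$ of generation $j$ let $n_I$ be the smallest positive integer with $\|d_I\|_{W^{2,1}}\le n_I^2\eta_j$. By (14) and the Cauchy-Schwarz inequality,

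$$\sum_In_I\le2^j+(2^jC_0/\eta_j)^{1/2}\le CK_j .$$

So the list of these integers costs $CK_j$ bits. With $CK_j$ further bits we select functions $\hat d_I$ with $|\hat d_I-d_I|\le\eta_j$. Then $\tilde d_I=(\hat d_I-\eta_j)_+$ satisfies

$$0\le\tilde d_I\le d_I,\qquad d_I-\tilde d_I\le2\eta_j.\tag{15}$$

Finally, we approximate $g_0$ uniformly within $N^{-2}$, using $CN$ bits. The total cost is at most $CN+C\sum_jK_j\le CN/\alpha$.

*The error.* For $0\le j\le J$ define $g_k^{(j)}$ by the first formula in (14), with $d_I$ replaced by $\tilde d_I$ in all generations $\ge j$. Let

$$U^{(j)}=\frac1N\sum_k\chi_{\{y<g_k^{(j)}\}} .$$

Thus $U^{(J)}$ is the sum in (13).

Let $k$ belong to a block $I$ of generation $j$. In both $g_k^{(j)}$ and $g_k^{(j+1)}$ the terms of earlier generations are exact, and together with $g_0$ they add up to $g_{\min I}$. By (15),

$$g_{\min I}\le g_k^{(j)}\le g_k^{(j+1)}\le g_{\max I},\qquad g_k^{(j+1)}-g_k^{(j)}\le2\eta_j .$$

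So the contribution of $I$ to $U^{(j+1)}-U^{(j)}$ takes values in $[0,2^{-j}]$ and vanishes outside $\{g_{\min I}\le y<g_{\max I}\}$. These regions are disjoint for different blocks. Hence

$$0\le U^{(j+1)}-U^{(j)}\le2^{-j},\qquad\|U^{(j+1)}-U^{(j)}\|_{L^1}\le4\eta_j .$$

Since $2-q=q\alpha$, we obtain

$$\|U^{(j+1)}-U^{(j)}\|_{L^q}^q\le4\eta_j2^{-j(q-1)}=4N^{-q}2^{-(J-j)(q\alpha-\alpha/2)}\le4N^{-q}2^{-(J-j)q\alpha/2}.$$

Summing the norms over $j$ gives $\|U^{(J)}-U^{(0)}\|_{L^q}\le C/(\alpha N)$.

Replacing $g_0$ by its approximation changes $U^{(0)}$ by at most $1$ pointwise and by at most $2N^{-2}$ in $L^1$. The change in $L^q$ is therefore at most $2/N$. The resulting function is determined by the code and lies within $C/(\alpha N)$ of $U$. It remains to take $N$ of order $1/(\alpha\varepsilon)$. □

We can now prove the main result. Let $\Omega=(0,1)^2$ and

$$\mathcal K_\lambda=\{u\in\mathcal C_\lambda:|u|_{BV}\le1\}.$$

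The normalization loses nothing, because $\mathcal C_\lambda$ is a cone. Every cartoon of $f$ satisfies $|u|_{BV}\le\min\{|f|_{BV},\lambda\|f\|_*\}$, as one sees by comparison with $f$ and with $0$.

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that for all $\lambda\ge5\pi$, $1\le q<2$ and $0<\varepsilon\le c\lambda^{-1/2}$,*

$$c\,\frac{\sqrt\lambda}\varepsilon\le H(\varepsilon,\mathcal K_\lambda,L^q(\Omega))\le\frac C{(2-q)^4}\,\frac{\sqrt\lambda}\varepsilon .$$

*The lower bound already holds for the functions in $\mathcal K_\lambda$ with $|u|\le1$.*

*Proof.* We start with the upper bound. A finite union of closed balls is closed. By Lemma 2.3(b) it is therefore enough to treat functions with $|u|_{BV}\le1$ and a bounded certificate with $|p|_{BV}\le\lambda$. For these $\omega(\mathbb R^2)\le2\lambda$.

Choose $\Lambda=4^{j_0}$ with $\lambda\le\Lambda<4\lambda$, and let $0<\varepsilon\le\Lambda^{-1/2}$. We write $u_Q$ for the mean of $u$ over $Q$.

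*Step 1: decomposition.* Let $\mathcal T_0$ consist of the $\Lambda$ dyadic squares of side $\Lambda^{-1/2}$ in $\Omega$. Let $\mathcal T_{i+1}$ consist of the four children of each bad square in $\mathcal T_i$. The squares of $\mathcal T_i$ have side $\ell_i=2^{-i}\Lambda^{-1/2}$.

For fixed $i$ the discs $B(x_Q,2L\ell_i)$ have bounded overlap, and each bad square has $\omega$-mass at least $\delta^2/25$ in its disc. Hence

$$\#\mathcal T_i\le C\Lambda,\qquad\sum_{Q\in\mathcal T_i}m_Q\le C.\tag{16}$$

For $Q\in\mathcal T_i$ define

$$u^Q=(u-u_Q)\chi_Q\ \text{ if $Q$ is good},\qquad u^Q=\sum_{Q'\text{ child of }Q}(u_{Q'}-u_Q)\chi_{Q'}\ \text{ if $Q$ is bad}.$$

Let $\bar u=\sum_{Q\in\mathcal T_0}u_Q\chi_Q$. The partial sums of

$$u=\bar u+\sum_{i\ge0}\sum_{Q\in\mathcal T_i}u^Q\tag{17}$$

equal $u$ on the good squares reached so far, and equal dyadic averages of $u$ elsewhere. So (17) holds in $L^q(\Omega)$.

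Let $\mathcal F$ be the class of the following functions on $Q_0=(-\frac12,\frac12)^2$:

- the functions $s\,(U\circ O-(U\circ O)_{Q_0})$, where $0\le s\le1$, $U\in\mathcal L$, and $O$ is a rotation taking an element of $\mathcal E$ to the vertical direction;
- the functions which are constant on each quadrant and bounded by one.

All these functions are bounded by one, and $s\mathcal F\subset\mathcal F$ for $0\le s\le1$. By Lemma 4.2, $\mathcal F$ has a $1/n$-net in $L^q(Q_0)$ costing $C\alpha^{-2}n$ bits, for every integer $n\ge1$.

For a good square we apply (9) and Proposition 3.7. For a bad square the Poincaré inequality gives $|u_{Q'}-u_Q|\le Cm_Q/\ell_i$. In both cases

$$u^Q(x)=w_Q\,\ell_i^{-2/q}F\Big(\frac{x-x_Q}{\ell_i}\Big)\ \text{ on }Q,\qquad F\in\mathcal F,\quad w_Q=C\ell_i^\alpha m_Q.\tag{18}$$

*Step 2: the local terms.* Put

$$\tau_i=\varepsilon\Lambda^{-1/q}2^{-i\alpha/2}.$$

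Let $n_Q=\lfloor w_Q/\tau_i\rfloor$ for $Q\in\mathcal T_i$, and $n_Q=0$ for the other dyadic squares of side $\ell_i$.

If $n_Q=0$, we replace $u^Q$ by zero. If $n_Q\ge1$, then (18) holds with $(n_Q+1)\tau_i$ in place of $w_Q$ and another $F\in\mathcal F$. We then use a $1/(n_Q+1)$-net of $\mathcal F$, which costs $C\alpha^{-2}n_Q$ bits. In either case the error on $Q$ is at most $\tau_i$. The squares of $\mathcal T_i$ are disjoint, so by (16) the total error is at most

$$\sum_i(C\Lambda)^{1/q}\tau_i\le C\varepsilon/\alpha .$$

Since $1/q-\alpha/2=1/2$, (16) also gives

$$\sum_{Q\in\mathcal T_i}n_Q\le\frac{C\ell_i^\alpha}{\tau_i}=C\frac{\sqrt\Lambda}\varepsilon\,2^{-i\alpha/2}=:N_i,$$

where we take $C\ge1$. In particular, only finitely many generations contribute.

There are $D_i=4^i\Lambda$ dyadic squares of side $\ell_i$. The number of nonnegative integer vectors with $D_i$ entries and sum at most $N_i$ is at most $(e(1+D_i/N_i))^{N_i}$. As $\varepsilon\le\Lambda^{-1/2}$, we have $D_i/N_i\le8^i$. So the integers $n_Q$ of generation $i$, including their positions, cost $C(1+i)N_i$ bits. The whole of this step costs at most

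$$C\sum_i(1+i+\alpha^{-2})N_i\le C\alpha^{-3}\sqrt\Lambda/\varepsilon .$$

*Step 3: the coarse term.* Expand $\bar u$ in the orthonormal Haar basis of $L^2(\Omega)$. Only the levels $0\le j<j_0$ occur, and we count the mean value as a coefficient of level $0$. Level $j$ has $D$ coefficients, with $D\le4^{j+1}$.

A coefficient belonging to a square $Q$ is at most $C|Du|(Q)$, by the Poincaré inequality (compare [9]). The mean value is at most $\|u\|_{L^2}\le1$. So the absolute values of the coefficients on each level have sum at most $C$.

Round all coefficients towards zero to multiples of $\varepsilon2^{-j_0}$. The error in $L^2(\Omega)$, and hence in $L^q(\Omega)$, is at most

$$\sum_{j<j_0}2^{j+1}\varepsilon2^{-j_0}\le2\varepsilon .$$

On level $j$ we obtain an integer vector with $D$ entries and $\ell^1$-norm at most $n=C\sqrt\Lambda/\varepsilon$, where we may assume $n\ge\Lambda$. There are at most $(2e(1+n/D))^D$ such vectors, so the level costs at most $C(D+\sqrt{Dn})$ bits. The sum over $j<j_0$ is at most $C(\Lambda+\sqrt{\Lambda n})\le Cn$.

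Steps 2 and 3 give the error $C\varepsilon/\alpha$ with $C\alpha^{-3}\sqrt\lambda/\varepsilon$ bits. Replacing $\varepsilon$ by $c\alpha\varepsilon$ and using $\alpha\ge(2-q)/2$ proves the upper bound.

*Step 4: the lower bound.* It suffices to consider $q=1$. For $A=3/2$ and $R=40$ the value (7) is less than $5\pi$. Let $n=\lfloor(\lambda/5\pi)^{1/2}\rfloor\ge1$, and divide $\Omega$ into $n^2$ equal squares with centres $x_m$. In each of them place a copy of $z_0$, dilated by $\rho=1/(80n)$. The divergence $p$ of the sum satisfies $|p|_{BV}\le\lambda$.

For an integer $K\ge8$ and $\sigma\in\{0,1\}^{n^2K}$ put

$$u_\sigma=\frac1{nK}\sum_m\sum_{k=1}^K\chi_{B(x_m,\rho r_{mk})},\qquad r_{mk}=1+\frac{2k-\sigma_{mk}}{4K}.$$

Then $p$ is a certificate for $u_\sigma$. Moreover, $0\le u_\sigma\le1$ and $|u_\sigma|_{BV}\le3\pi n\rho<1$. By Lemma 2.2, $u_\sigma\in\mathcal K_\lambda$.

Changing one entry of $\sigma$ changes $u_\sigma$ by $1/(nK)$ on a ring of area at least $\pi\rho^2/(2K)$. These rings are disjoint. The Varshamov-Gilbert lemma [20, Lemma 2.9] states that for $M\ge8$ there are at least $2^{M/8}$ vectors in $\{0,1\}^M$, any two of which differ in at least $M/8$ entries. With $M=n^2K$ we obtain $2^{n^2K/8}$ functions whose mutual $L^1$-distances are at least $c_1/(nK)$, for an absolute $c_1>0$.

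Take $K=\lfloor c_1/(3n\varepsilon)\rfloor$, which is at least $8$ for $\varepsilon\le c\lambda^{-1/2}$. No ball of radius $\varepsilon$ contains two of these functions. Hence $H\ge n^2K/8\ge c\sqrt\lambda/\varepsilon$. □

In $L^2(\Omega)$ the set $\mathcal K_\lambda$ is not totally bounded, because it contains indicator functions of arbitrarily small discs, normalized to total variation one. A bound on the grey values removes this obstruction.

**Corollary 4.4.** *Let $\mathcal K_\lambda^\infty=\{u\in\mathcal K_\lambda:|u|\le1\}$. For $\lambda\ge5\pi$ and $0<\varepsilon\le c\lambda^{-1/2}$,*

$$c\,\frac{\sqrt\lambda}\varepsilon\le H(\varepsilon,\mathcal K_\lambda^\infty,L^2(\Omega))\le C\,\frac{\sqrt\lambda}\varepsilon\log^4\frac1\varepsilon .$$

*Proof.* The lower bound follows from Theorem 4.3. For the upper bound put $\eta=\varepsilon/3$ and $q=2-1/\log(1/\eta)$. Take an $\eta$-net in $L^q(\Omega)$ from Theorem 4.3, and truncate its elements to $[-1,1]$. The error $w$ satisfies $|w|\le2$ and $\|w\|_{L^q}\le\eta$. Therefore

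$$\|w\|_{L^2}^2\le2\eta^q=2e\eta^2\le\varepsilon^2 .\qquad\square$$

The exponent in Corollary 4.4 is that of the images with $C^2$ edges [5, 10]. In that class the regularity of the edges is an assumption. Mirebeau and Cohen [17] proposed a nonconvex measure of smoothness to capture such images. Here the same exponent comes out of a convex minimization, with no assumption on $f$ beyond $f\in L^2$.

## 5 Comparison with the ROF-decomposition

Let $\mathcal R_\mu$ be the set of those minimizers of (1), for images $f\in L^2$ with $|f|\le1$, which satisfy $|u|_{BV}\le1$. A function $u$ minimizes (1) exactly when $(f-u)/\mu$ is a certificate for it. So the level lines have bounded curvature, but there is no analogue of (12). We show that this changes the exponent.

**Theorem 5.1.** *There are absolute constants $c,\mu_0>0$ such that for $0<\mu\le\mu_0$ and $0<\varepsilon\le c$,*

$$c\,\varepsilon^{-3/2}\le H(\varepsilon,\mathcal R_\mu,L^1(\Omega))\le C_\mu\,\varepsilon^{-3/2},$$

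*where $C_\mu$ depends only on $\mu$.*

*Proof.* Truncation to $[-1,1]$ does not increase (1), and the minimizer is unique. So $|u|\le1$, and $p=(f-u)/\mu$ is bounded by $2/\mu$. By Lemma 3.1, $|\kappa|\le2/\mu$.

If $r\le c\mu$, an arc of a level line of length $4r$ turns by at most $8r/\mu<1$, so its endpoints are more than $2r$ apart. Hence every component of a level line in a disc of radius $r$ is shorter than $4r$. For small enough $c$, all such discs are $\delta$-flat. Thus Lemma 3.6 applies on every square of a grid which depends only on $\mu$.

On each square we select $N$ graphs as in (13). By (10) each of them can be approximated uniformly within $1/N$, using $C\sqrt N$ bits. The direction and the numbers $a,b\in[-1,1]$ cost $C\log N$ bits at this accuracy. The resulting error in $L^1$ is $O(1/N)$, which proves the upper bound.

For the lower bound we use polar coordinates $(r,\theta)$. Fix a nonzero smooth function $\phi\ge0$ supported in $(-\frac12,\frac12)$. For small $\eta>0$ put

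$$w=r+c_0\eta\sum_{k,m}\sigma_{km}\,\phi\Big(\frac{r-r_k}\eta\Big)\phi\Big(\frac{\theta-\theta_m}{\sqrt\eta}\Big),\qquad\sigma_{km}\in\{0,1\}.$$

We choose the centres so that there are at least $c\eta^{-3/2}$ terms, with disjoint supports in $1.1<r<1.4$. The absolute constant $c_0$ is so small that $\frac12\le|\nabla w|\le2$ and $1<w<\frac32$ on the annulus $1<r<\frac32$.

Let $u=\frac32-w$ on this annulus, $u=\frac12$ for $r\le1$, and $u=0$ for $r\ge\frac32$. Let $z=\nabla w/|\nabla w|$ on the annulus, and $z=z_0$ elsewhere, with $A=3/2$ and $R=40$. The two definitions of $z$ agree near the boundary of the annulus.

In the orthonormal polar frame, the components of the gradient and the Hessian of $w$ satisfy

$$w_1=O(1),\quad w_2=O(\eta^{1/2}),\quad w_{11}=O(\eta^{-1}),\quad w_{12}=O(\eta^{-1/2}),\quad w_{22}=O(1).$$

Consequently, on the annulus,

$$\nabla\cdot z=\frac{w_1^2w_{22}-2w_1w_2w_{12}+w_2^2w_{11}}{|\nabla w|^3}=O(1).$$

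So $p=\nabla\cdot z$ is bounded independently of $\eta$ and $\sigma$. It is a certificate for $u$, because $-z\cdot\nabla u=|\nabla u|$.

Dilate the construction by $1/80$ and move its centre to that of $\Omega$. Then $|u|\le\frac12$, $|u|_{BV}\le1$ and $|p|\le C$. For $\mu\le\mu_0$ the image $f=u+\mu p$ satisfies $|f|\le1$, and $u$ minimizes (1). Thus $u\in\mathcal R_\mu$.

Changing one entry of $\sigma$ changes $u$ by at least $c\eta^{5/2}$ in $L^1$, and these changes have disjoint supports. The Varshamov-Gilbert lemma gives $2^{c\eta^{-3/2}}$ elements of $\mathcal R_\mu$ with mutual distances at least $c\eta$. Taking $\eta$ proportional to $\varepsilon$ finishes the proof. □

Theorems 4.3 and 5.1 compare the two models at fixed parameters, in the worst case over all images. They do not assert that Meyer's cartoon is the simpler one for each individual image.

## 6 Conclusion

The dual variable of Meyer's problem has bounded variation, and this makes the G-norm act as a regularization of the curvature of the level lines. For decompositions with nonzero texture, $\lambda$ bounds the number of disjoint shapes and the total curvature at each nonzero level. For $\lambda\ge5\pi$ it determines the order $\sqrt\lambda/\varepsilon$ of the entropy of normalized cartoons, at small $\varepsilon$ and in every $L^q$ with $q<2$. This gives a precise sense in which Meyer's model produces simpler cartoons than the ROF-model, although both penalize only the total variation of $u$.

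We have not determined which power of the logarithm, if any, is needed in Corollary 4.4. We have also treated only the whole plane; on a bounded domain the level lines which reach the boundary require further analysis. Finally, our code is built from nets, and it would be useful to turn it into a practical compression method.
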